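# The Exact Price of an Oracle in Omniprediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-efficient omniprediction algorithms reach the hypothesis class $\mathcal H$ only through an oracle for a derived class $\mathcal G\circ\mathcal H$, such as thresholds or ReLUs of hypotheses. We ask which losses a given oracle can minimize, and from how many samples. For learners that may call both an ERM oracle and an exponential-weights sampling oracle, we answer exactly. As the sample size $T$ grows with $\ln|\mathcal H|=\kappa T$, the optimal excess loss converges to an explicit function $\omega_\ell(\kappa)$ defined by conditional mutual information. One omnipredictor attains this value for all bounded losses, and no learner making subexponentially many calls improves on it for even one loss.

Consequently, the approximate-basis method is optimal for loss classes defined by their discrete derivatives, and bounded variation is exactly the condition under which a threshold oracle preserves the $\varepsilon^{-2}$ sample rate for such classes. We also show that, with polynomially many calls, omniprediction can require polynomially more samples than the hardest individual loss in the class.

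## 1 Introduction

An omnipredictor [GKRSW22] is a forecast that is trained once and then serves many decision-makers. Each of them has a loss $\ell(a,y)$ and, given a forecast $p$ of the binary outcome $y$, takes the best response $k_\ell(p)\in\arg\min_a\mathbb E_{y\sim\mathrm{Ber}(p)}\ell(a,y)$.

**Definition.** A possibly randomized predictor $p$ is an $(\mathcal L,\mathcal H,\varepsilon)$-omnipredictor if every $\ell\in\mathcal L$ satisfies
$$\mathrm{Exc}_\ell(p):=\mathbb E\,\ell(k_\ell(p(x)),y)-\min_{h\in\mathcal H}\mathbb E\,\ell(h(x),y)\le\varepsilon .$$

Since $\mathcal H$ is usually too large to enumerate, algorithms rely on an oracle. Okoroafor, Kleinberg and Kim [OKK25], building on [GHKRW23, GORSS24], give a recipe for choosing it. They expand the discrete derivative $\Delta\ell(a)=\ell(a,1)-\ell(a,0)$ in a family $\mathcal G$ of simple functions and ask for a learner for $\mathcal G\circ\mathcal H$.

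**Theorem** ([OKK25]). *Suppose each $\Delta\ell$, $\ell\in\mathcal L$, is uniformly within $\varepsilon$ of a linear combination of $\mathcal G$ with coefficient norm at most $\lambda$, where $\lambda\ge1$. Then exponential weights over $\mathcal G\circ\mathcal H$, combined with proper calibration, gives average omniprediction regret $O\big(\varepsilon+\lambda\sqrt{\ln(|\mathcal H||\mathcal G|T)/T}\big)$.*

The recipe assigns an oracle to each loss class: $\mathcal H$ itself to generalized linear losses, ReLUs to convex losses, and thresholds to Lipschitz and bounded variation losses. These assignments are sufficient conditions. A learner, however, typically has one solver and must make do with it. This suggests reading the assignment in the other direction. *Given the oracle, which losses can be minimized, and at what rate? Is the coefficient norm a real cost or an artifact of the analysis? Does serving all losses cost more than serving one?*

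**Our Contributions.**

- **An exact formula.** For every bounded loss and every family $\mathcal G$, we determine the limiting optimal excess loss, including its constant. A single omnipredictor attains it for all losses, both online and offline.
- **Approximate bases are necessary.** For loss classes specified through $\Delta\ell$, the tradeoff between $\varepsilon$ and $\lambda$ above is optimal among all algorithms. For example, Lipschitz losses cost $\Theta(\varepsilon^{-4}\ln|\mathcal H|)$ samples with a ReLU oracle.
- **Omniprediction can cost more than its hardest loss.** With polynomially many calls, we separate the two tasks by a factor $\tilde\Omega(\varepsilon^{-1/2})$ in sample complexity.

**Organization.** Section 1.1 states the results, and Section 1.2 discusses their scope and earlier work. Section 2 fixes the model. Sections 3 and 4 prove the two halves of the formula. Section 5 evaluates it, and Section 6 proves the separation.

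### 1.1 Overview of Contributions

**Basic Preliminaries.** Actions lie in a finite set $\Gamma$, hypotheses map $\mathcal X$ to $\Gamma$, and losses map $\Gamma\times\{0,1\}$ to $[-1,1]$. A *link* is a function $g:\Gamma\to[0,1]$ that attains both $0$ and $1$. Any nonconstant function can be rescaled to a link. We fix a finite family $\mathcal G$ of links.

An oracle call specifies $g\in\mathcal G$ and finitely supported weights $w:\mathcal X\to\mathbb R$. It gives each hypothesis the score $\sum_x w(x)g(h(x))$.

- The *ERM oracle* returns a hypothesis of maximum score.
- The *sampling oracle* returns $h$ with probability proportional to $e^{\mathrm{score}(h)}$. This is one draw from exponential weights over $g\circ\mathcal H$.

We write $\mathrm{Err}(\mathcal L;d,T,q)$ for the minimax value of $\mathbb E\sup_{\ell\in\mathcal L}\mathrm{Exc}_\ell$ when $\ln|\mathcal H|\le d$ and the learner has $T$ samples and $q$ calls to these oracles.

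#### 1.1.1 An Information Formula

A *witness* is a finitely supported random triple $(Z,A,Y)$ with $A\in\Gamma$ and $Y\in\{0,1\}$. Think of $Z$ as what the learner knows about an input, and of $A$ as the action of a hypothesis it has not found. The *advantage* of the witness is
$$\mathrm{adv}_\ell=\mathbb E\Big[\min_{a}\mathbb E[\ell(a,Y)\mid Z]\Big]-\mathbb E\,\ell(A,Y).$$
For a link $g$, let $B_g$ be a bit with law $\mathrm{Ber}(g(A))$ given $(Z,A,Y)$. Measuring information in nats, define
$$\omega_\ell(\kappa)=\sup\big\{\mathrm{adv}_\ell\;:\;I(B_g;Y\mid Z)\le\kappa\ \text{ for every }g\in\mathcal G\big\}.$$

**Theorem 1.** *Fix $\Gamma$, $\mathcal G$, a nonempty loss class $\mathcal L$, and $\kappa>0$. If $T^2\le q_T\le e^{o(T)}$, then*
$$\lim_{T\to\infty}\mathrm{Err}(\mathcal L;\kappa T,T,q_T)=\sup_{\ell\in\mathcal L}\omega_\ell(\kappa).$$
*One learner achieves $\mathrm{Exc}_\ell\le\omega_\ell(\kappa)+o(1)$ for all losses at once, with probability $1-o(1)$. No learner improves on $\omega_\ell(\kappa)$, even if it is told $\ell$ and may output arbitrary actions. The same statements hold for average regret against an online adversary.*

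For the lower bound, we plant one good hypothesis among $e^{\kappa T}$ random decoys. Its actions may be highly informative, but a call examines them through only one link. If that view carries less than $\kappa$ nats per sample, some decoy looks equally good by chance, and the planted hypothesis is never returned.

For the upper bound, we let each hypothesis bet against our forecasts through one link at a time. We forecast so that the total wealth barely grows. A hypothesis starts with an $e^{-\kappa T}$ share of the wealth, so its view reveals at most $\kappa+o(1)$ nats per round beyond our forecast. The transcript is then itself a witness.

#### 1.1.2 Approximate Bases Are Necessary

The best tradeoff available to the basis method is
$$K(f,\tau)=\min_{c_0,\,(c_g)}\ \Big\|f-c_0-\sum_{g\in\mathcal G}c_g\,g\Big\|_\infty+\tau\sum_{g\in\mathcal G}|c_g| .$$
Call $\mathcal G$ *anchored* if there are actions $a_0,a_1$ with $g(a_0)=0$ and $g(a_1)=1$ for all $g\in\mathcal G$. Thresholds, ReLUs and the identity are anchored. For $f:\Gamma\to[-2,2]$, let $\ell_f(a,y)=(y-\frac12)f(a)$, so that $\Delta\ell_f=f$.

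**Theorem 2.** *Every loss satisfies $\omega_\ell(\kappa)\le K(\Delta\ell,\sqrt\kappa)$. If $\mathcal G$ is anchored, then $\omega_{\ell_f}(\kappa)\ge\frac15K(f,\sqrt\kappa)$ for every $f:\Gamma\to[-2,2]$.*

| Loss class | Threshold oracle | ReLU oracle | Oracle for $\mathcal H$ |
|---|---|---|---|
| Bounded variation | $\kappa^{1/2}$ | $1$ | $1$ |
| Lipschitz | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $1$ |
| $\alpha$-Hölder, $0<\alpha\le1$ | $\kappa^{\alpha/2}$ | $\kappa^{\alpha/4}$ | $1$ |

*Table 1: The value of $\sup_\ell\omega_\ell(\kappa)$, up to absolute constants, for actions on a fine grid in $[0,1]$. An entry $\kappa^c$ corresponds to $\Theta(d/\varepsilon^{1/c})$ samples. With unrestricted access to $\mathcal H$, any bounded loss can be minimized with error $O(\kappa^{1/2})$.*

Individual losses can be easier than their discrete derivatives suggest, and the formula detects this. For squared loss with a threshold oracle, the rate is $\Theta(\kappa^{2/3})$. This lies strictly between the basis bound $\kappa^{1/2}$ and the unrestricted rate $\kappa$.

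#### 1.1.3 Separating Omniprediction from Loss Minimization

For one loss, our algorithm makes polynomially many calls. For all losses at once, its number of calls has a factor exponential in $\mathrm{poly}(1/\varepsilon)$. Such a factor is unavoidable.

**Theorem 3.** *There are constants $c,C>0$ such that, for every sufficiently small $\varepsilon$, some action set, family of three links, and loss class $\mathcal L$ have the following properties for all $d\ge\varepsilon^{-C}$.*

1. *Each $\ell\in\mathcal L$ can be minimized to error $\varepsilon$ with $O(d/\varepsilon^2)$ samples and $\mathrm{poly}(d)$ calls.*
2. *Omniprediction for $\mathcal L$ with error $\varepsilon$ is possible with $O(d/\varepsilon^2)$ samples and $e^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(d)$ calls.*
3. *With $1\le q\le e^{d/8}$ calls, it requires at least $c\,d/(\varepsilon^{5/2}\ln(q/\varepsilon))$ samples.*

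### 1.2 Discussion of Results and Related Works

**The Price of Oracle Efficiency.** Work following [OKK25] has obtained deterministic omnipredictors at near-optimal statistical rates [GT25, NR26]. The closest result to ours is due to Okoroafor [Oko26]. He shows that, for a range of VC dimensions $d$, multicalibration with polynomially many ERM calls takes $\tilde\Theta(d/\varepsilon^3)$ samples, whereas enumeration needs only $\tilde O(\varepsilon^{-3}+d\varepsilon^{-2})$. His lower bound hides planted auditors, with random signs on blocks of inputs, inside a random code. Our instances share the random code, and Section 6 also uses block signs.

A lower bound for multicalibration does not give one for omniprediction or loss minimization, which are weaker goals. To our knowledge, the sharp information threshold, the converse to the basis method, and the separation in Theorem 3 are new. Hazan and Koren [HK16] proved oracle lower bounds for adversarial online learning. Casacuberta et al. [CGKRST26] bound the number of conditional multiaccuracy calls needed by a restricted family of omniprediction algorithms.

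**Sources of the Techniques.** Our forecaster is a form of defensive forecasting [VTS05], and its guarantee resembles calibeating [FH23] for logarithmic loss. It randomizes between adjacent forecasts as in [OKK25] and earlier calibration algorithms. The change of measure in Section 3 is in the spirit of soft covering [Wyn75], and $\omega_\ell$ is a modulus of continuity in the sense of [DL91]. Turning the dual of an approximation problem into a hard distribution is familiar from statistical query lower bounds [DFTWW15]. Section 5.3 uses random playout [RSS12].

**Scope and Open Directions.** Our lower bounds are unconditional, and they hold at finite sample sizes. They concern black-box access and assert no hardness for an explicitly described class. The exact upper bound uses the sampling oracle. Given unlabeled data, which our lower bounds permit, ERM alone attains the rates of Table 1 and part 1 of Theorem 3 (Proposition 5.4). We leave one question open. *Does ERM alone attain $\omega_\ell(\kappa)$ for every loss?*

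## 2 Model and Preliminaries

**Learners.** The class $\mathcal H$ is a finite list of functions, possibly with repetitions. The learner knows $\Gamma,\mathcal G,\mathcal L,\mathcal X$ and $d$, and has unlimited computation. Calls may be adaptive and may involve any inputs. Each call reveals the entire returned function, and ERM breaks ties uniformly at random. The budget $q$ covers training and one prediction, so calls may depend on the test input.

In the online setting, the adversary chooses $(x_t,y_t)$ knowing the past but not the randomness of round $t$. Average regret is measured against the best hypothesis in hindsight for each loss.

**Lemma 2.1.** *The function $\omega_\ell$ is nondecreasing, concave and $[0,2]$-valued. In particular, $\omega_\ell(c\kappa)\le c\,\omega_\ell(\kappa)$ for $c\ge1$.*

*Proof.* A constant $Z$ with $A$ a best response has zero advantage and zero information. Given two witnesses, choose between them with a coin and record the coin in $Z$. This averages both the advantage and each information. The remaining claims are immediate. ∎

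For a witness, put $P=\mathbb E[Y\mid Z]$ and $\mu_g=\mathbb E[Y\mid Z,B_g]$. Pinsker's inequality gives
$$\mathbb E(\mu_g-P)^2\le\tfrac12 I(B_g;Y\mid Z).\tag{1}$$
Let $e_p(a)=\mathbb E_{y\sim\mathrm{Ber}(p)}[\ell(a,y)-\ell(k_\ell(p),y)]\ge0$ be the suboptimality of action $a$ at $p$.

**Lemma 2.2** (Local bases). *Suppose that for every $p\in[0,1]$ there is a function $F_p=c_0(p)+\sum_gc_g(p)g$ with $|c_g(p)|\le\lambda_g$ and*
$$|\Delta\ell(a)-F_p(a)|\le\varepsilon+e_p(a)\quad\text{for all }a.$$
*Then $\omega_\ell(\kappa)\le\varepsilon+\sqrt\kappa\sum_g\lambda_g$.*

*Proof.* For all $p,a,y$,
$$\begin{aligned}\ell(k_\ell(p),y)-\ell(a,y)&=-e_p(a)+\big(\Delta\ell(k_\ell(p))-\Delta\ell(a)\big)(y-p)\\&\le\varepsilon+\big(\Delta\ell(k_\ell(p))-F_p(a)\big)(y-p).\end{aligned}\tag{2}$$
Substitute $(P,A,Y)$ and take expectations. The left side becomes $\mathrm{adv}_\ell$. Any function of $P$ times $Y-P$ has mean zero. Finally, by (1),
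$$|\mathbb E\,c_g(P)g(A)(Y-P)|=|\mathbb E\,c_g(P)B_g(\mu_g-P)|\le\lambda_g\sqrt\kappa.\qquad∎$$

## 3 Hiding a Hypothesis from the Oracle

In this section we turn any witness into a hard instance. Let $\beta$ be the least nonzero value of $g(a)(1-g(a))$ over links and actions, with $\beta=\frac14$ if there is none. For $s\in(0,1]$, define
$$R_{g,s}=\frac1s\ln\mathbb E\left[\left(\frac{\Pr(B_g\mid Z,Y)}{\Pr(B_g\mid Z)}\right)^{s}\right],\qquad R_s=\max_gR_{g,s}.$$
Because the support is finite, $R_{g,s}\to I(B_g;Y\mid Z)$ as $s\downarrow0$. With the convention $0/0=0$, we also have
$$I(B_g;Y\mid Z)\le R_{g,1}=\ln(1+\chi_g^2)\le\chi_g^2:=\mathbb E\,\frac{\big(\mathbb E[g(A)\mid Z,Y]-\mathbb E[g(A)\mid Z]\big)^2}{\mathrm{Var}(B_g\mid Z)}.$$

**Theorem 3.1.** *For every loss, every witness, every $s\in(0,1]$ and every integer $M\ge1$ with $|\mathcal G|M+1\le e^d$,*
$$\mathrm{Err}(\{\ell\};d,T,q)\ \ge\ \mathrm{adv}_\ell-\frac{8|\mathcal G|}{\beta}\left(\frac{q\,e^{TR_s}}{M}\right)^{s/(1+s)} .$$
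*The bound also holds for learners that know the input marginal and output arbitrary actions, and for expected average online regret.*

**The instance.** Let $\mathcal X=\mathrm{supp}(Z)\times[N]$, where $N$ is large.

- The *planted hypothesis* has independent values, with $h^*(z,u)$ distributed as $A$ given $Z=z$.
- An example is generated by drawing $z$ as $Z$, drawing $u$ uniformly, and drawing $y$ as $Y$ given $Z=z$ and $A=h^*(z,u)$.
- For each link, fix actions $a_g^0,a_g^1$ with $g(a_g^b)=b$. A *$g$-decoy* has independent values. At $(z,u)$ it equals $a_g^1$ with probability $\mathbb E[g(A)\mid Z=z]$, and $a_g^0$ otherwise.

The class consists of $h^*$ and $M$ independent $g$-decoys for each $g$.

The $u$-coordinates of the $T$ training examples and the test example are distinct, except with probability at most $T^2/N$. We condition on any distinct values for them. The $T+1$ triples $(z_t,h^*(x_t),y_t)$ are then independent copies of the witness.

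**The decoy run.** Give each hypothesis an independent standard Gumbel variable for each call. We implement the sampling oracle by maximizing score plus Gumbel variable, and the ERM oracle by using the Gumbel variables to break ties.

The *decoy run* executes the learner on the same examples, with the same randomness, but with $h^*$ removed from the class. An additional hypothesis, equipped with Gumbel variables, *wins* a call of the decoy run if it would have beaten all decoys on that call. Adding it to the class changes nothing before its first win.

**Lemma 3.2.** *A fresh $g$-decoy, independent of the decoy run, wins some call with probability at most $q/M$.*

*Proof.* Run the learner with the fresh decoy added to the decoys. If it wins a call of the decoy run, it is returned in this new run. Given the examples, the $M+1$ $g$-decoys and their Gumbel variables are exchangeable, and at most $q$ of them are returned. ∎

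**Lemma 3.3.** *The probability that $h^*$ wins some call with link $g$ is at most $\frac4\beta\big(q\,e^{TR_{g,s}}/M\big)^{s/(1+s)}$.*

*Proof.* Call this event $E$. Draw independent bits $b(x)\sim\mathrm{Ber}(g(h^*(x)))$, and set $\tilde h(x)=a_g^{b(x)}$. Give $\tilde h$ the Gumbel variables of $h^*$. Let $\tilde E$ be the event that $\tilde h$ wins some call.

*Rounding.* Condition on everything except the bits, and suppose $E$ holds. Let $(g,w)$ be the first call with link $g$ that $h^*$ wins. Then $\tilde h$ also wins it whenever
$$S=\sum_xw(x)\big(b(x)-g(h^*(x))\big)\ge0 .$$
If $\mathbb ES^2=0$, this is certain. Otherwise, note that a centered bit of variance $v\ge\beta$ has fourth moment at most $v\le v^2/\beta$. Since $1/\beta\ge3$, it follows that $\mathbb ES^4\le(\mathbb ES^2)^2/\beta$. As $\mathbb ES=0$, the Cauchy–Schwarz and Hölder inequalities give
$$\Pr(S>0)\ge\frac{(\mathbb E|S|)^2}{4\,\mathbb ES^2}\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac\beta4 .$$
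Hence $\Pr(E)\le\frac4\beta\Pr(\tilde E)$.

*Change of measure.* The event $\tilde E$ is determined by the bits together with the training examples, the test input, the decoys, the Gumbel variables and the learner's coins. Given the other items in this list, the bits are independent. At a training input, $b(x_t)$ has the law of $B_g$ given $(Z,Y)=(z_t,y_t)$. At any other input $(z,u)$, the bit has the law of $B_g$ given $Z=z$.

Let $\Pr_0$ be the law under which all bits are of the second kind. Under $\Pr_0$, the function $\tilde h$ is a fresh decoy, so $\Pr_0(\tilde E)\le q/M$. The density of the true law with respect to $\Pr_0$ is
$$\Lambda=\prod_{t=1}^T\frac{\Pr(B_g=b(x_t)\mid z_t,y_t)}{\Pr(B_g=b(x_t)\mid z_t)},$$
and $\mathbb E_0\Lambda^{1+s}=\mathbb E\Lambda^s=e^{sTR_{g,s}}$. By Hölder's inequality,
$$\Pr(\tilde E)=\mathbb E_0[\Lambda\mathbf 1_{\tilde E}]\le\big(e^{TR_{g,s}}\,q/M\big)^{s/(1+s)}.\qquad∎$$

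*Proof of Theorem 3.1.* In the decoy run, the learner's action is independent of the test label given the $z$-coordinate of the test input. Its expected loss is therefore at least $\mathbb E\min_a\mathbb E[\ell(a,Y)\mid Z]$. The real run agrees with the decoy run unless $h^*$ wins a call, and disagreement changes the loss by at most $2$. The expected loss of $h^*$ is $\mathbb E\,\ell(A,Y)$. Sum Lemma 3.3 over links and let $N\to\infty$.

The input marginal does not depend on the random choices in the instance, so it may be revealed. For an online forecaster, feed it independent examples from this instance and apply the same bound in each round. ∎

**Corollary 3.4.** *If $\chi_g^2\le d/(4T)$ for all $g$, and $q\le e^{d/4}$, then $\mathrm{Err}(\{\ell\};d,T,q)\ge\mathrm{adv}_\ell-\xi$, where $\xi=12|\mathcal G|^{3/2}\beta^{-1}e^{-d/4}$.*

*Proof.* If $e^d<4|\mathcal G|$, then $\xi>4$ and the claim is trivial. Otherwise take $s=1$ and $M=\lfloor(e^d-1)/|\mathcal G|\rfloor\ge e^d/(2|\mathcal G|)$. ∎

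## 4 An Optimal Omnipredictor

In this section we match the lower bound for all losses at once.

**Theorem 4.1.** *Let $\eta,\delta\in(0,\frac12)$ and $T\ge T_0$, for a suitable $T_0=\mathrm{poly}(|\Gamma|,\ln|\mathcal G|,1/\eta,\ln(1/\delta))$. With probability $1-\delta$, Algorithm 1 has average regret at most*
$$\omega_\ell(d/T+\eta)+\eta\qquad\text{for all }\ell\in\mathcal L .$$
*On i.i.d. data, the same bound holds for the excess loss of the uniform mixture of its predictors. The algorithm makes $J\,T\ln(JT/\delta)\,\mathrm{poly}(1/\eta)$ sampling calls. Here $J\le(|\mathcal G|+1)e^{\tilde O(\eta^{-2})}$ for every $\mathcal L$, and $J=O(|\mathcal L||\Gamma|/\eta^2)$ for finite $\mathcal L$.*

**Tests.** Put $\kappa=d/T$, $n=\lceil144/\eta^2\rceil$ and $\Pi=\{\frac1n,\dots,\frac{n-1}n\}$. For $p\in\Pi$, write $p[y]=p^y(1-p)^{1-y}$. A *test* $j=(g,\theta)$ consists of a function $g\in\mathcal G\cup\{0\}$ and a table $\theta:\Pi\times\{0,1\}\to\Pi$. Its payoff is
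$$\psi_j(p,a,y)=g(a)\ln\frac{\theta(p,1)[y]}{p[y]}+(1-g(a))\ln\frac{\theta(p,0)[y]}{p[y]} .$$
Its *budget* $b_j$ is $\kappa$ if $g\in\mathcal G$, and $0$ if $g=0$. There are at most $(|\mathcal G|+1)n^{2n}$ tests. We have $|\psi_j|\le\ln n$, and by convexity of the exponential,
$$\mathbb E_{y\sim\mathrm{Ber}(p)}\,e^{\psi_j(p,a,y)}\le1.\tag{3}$$

**Overview of Algorithm 1.** Each test holds wealth and bets according to the hypotheses that have done well so far. Since $\psi_j$ is affine in $g(a)$, each draw in Step 1 is one sampling call. Tests with $g=0$ need no calls.

> **Algorithm 1.** The input is a set $\mathcal J$ of $J$ tests. Set $V_j=1/J$ for each $j\in\mathcal J$. For $t=1,\dots,T$:
>
> 1. For each $j$, draw $\lceil n^6\ln(2TnJ/\delta)\rceil$ independent hypotheses with probabilities proportional to $\exp\sum_{i<t}\psi_j(p_i,h(x_i),y_i)$.
> 2. Observe $x_t$. Let $\hat r_j(p,y)$ be the average of $e^{\psi_j(p,h(x_t),y)}$ over these draws. Let $\rho_t=\sum_jV_j\hat r_j\big/\sum_jV_j$.
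> 3. Draw $p_t$ from the distribution of Lemma 4.2 for $f(p)=\rho_t(p,1)-\rho_t(p,0)$.
> 4. Observe $y_t$, and multiply each $V_j$ by $\hat r_j(p_t,y_t)$.

**Lemma 4.2** (Hedging). *Let $n\ge3$, and suppose $-\frac1{1-p}\le f(p)\le\frac1p$ on $\Pi$. Then some distribution on $\Pi$ satisfies $\mathbb E\,f(p)(y-p)\le3/n$ for both $y\in\{0,1\}$.*

*Proof.* If $f(\frac1n)\le0$, predict $\frac1n$. If $f>0$ everywhere, predict $\frac{n-1}n$. In either case the quantity is at most $\frac1{n-1}$.

Otherwise there are adjacent $p<p'$ with $f(p)>0\ge f(p')$. Give them probabilities $\pi$ and $1-\pi$, where $\pi f(p)+(1-\pi)f(p')=0$. The expectation is $\pi f(p)/n$, and
$$\pi f(p)=(1-\pi)|f(p')|\le\min\Big\{\frac1p,\frac1{1-p'}\Big\}\le\frac{2n}{n-1}\le3.\qquad∎$$

**Lemma 4.3** (The tests are passed). *For $T\ge T_0$, with probability $1-\delta$, all $j\in\mathcal J$ and $h\in\mathcal H$ satisfy $\frac1T\sum_t\psi_j(p_t,h(x_t),y_t)\le b_j+6/n$.*

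*Proof.* By (3), $p\rho_t(p,1)+(1-p)\rho_t(p,0)\le1$. So $f$ meets the condition of Lemma 4.2, and
$$\ln\rho_t(p,y)\le\rho_t(p,y)-1\le f(p)(y-p).$$
The final total wealth is $\prod_t\rho_t(p_t,y_t)$, and $|\ln\rho_t|\le\ln n$. By Azuma's inequality, with probability $1-\delta/2$ the logarithm of the total wealth is at most $3T/n+O(\ln n\sqrt{T\ln(2/\delta)})$.

Let $r_{j,t}\ge1/n$ be the expectation that $\hat r_j$ estimates in round $t$. By Hoeffding's inequality, with probability $1-\delta/2$, we have $\hat r_j(p,y_t)\ge r_{j,t}(p,y_t)-n^{-2}$ for all $j,t,p$. On this event, $\ln r_{j,t}\le\ln\hat r_j+2/n$ at these arguments. The exact ratios telescope:
$$\prod_tr_{j,t}(p_t,y_t)=\frac1{|\mathcal H|}\sum_h\exp\sum_t\psi_j(p_t,h(x_t),y_t).$$
The logarithm of this average is therefore at most
$$\ln J+5T/n+O\big(\ln n\sqrt{T\ln(2/\delta)}\big)\le6T/n .$$
Any one term is at most $e^d$ times the average, and all terms are equal when $g=0$. ∎

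For a law $Q$ of $(P,A,Y)$ on $\Pi\times\Gamma\times\{0,1\}$, let $\mathrm{Reg}_\ell(Q)=\mathbb E_Q[\ell(k_\ell(P),Y)-\ell(A,Y)]$.

**Lemma 4.4** (Few tests certify each loss). *For each $\ell$ there is a set $\mathcal J_\ell$ of at most $2n|\Gamma|$ tests with the following property. If $\mathbb E_Q\psi_j\le b_j+6/n$ for all $j\in\mathcal J_\ell$, then*
$$\mathrm{Reg}_\ell(Q)<\omega_\ell(\kappa+8/n)+9/\sqrt n .$$

*Proof.* First suppose that the condition holds for all tests. Fix $g$, and write $\mu=\mathbb E[Y\mid P,B_g]$ and $\bar\mu=\mathbb E[Y\mid P]$. With $\mathrm{KL}$ denoting Bernoulli relative entropy,
$$\mathbb E_Q\psi_{(g,\theta)}=I(B_g;Y\mid P)+\mathbb E\,\mathrm{KL}(\bar\mu\|P)-\mathbb E\,\mathrm{KL}\big(\mu\|\theta(P,B_g)\big).$$
Let $\theta$ round $\mu$ to the nearest point of $\Pi$. Since $\mathrm{KL}(\mu\|\theta)\le\frac{(\mu-\theta)^2}{\theta(1-\theta)}$, the subtracted term is at most $2/n$. Thus $I(B_g;Y\mid P)\le\kappa+8/n$ for each link. The witness $(P,A,Y)$ therefore has advantage at most $\omega_\ell(\kappa+8/n)$.

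Taking $g=0$ gives $\mathbb E\,\mathrm{KL}(\bar\mu\|P)\le8/n$, so $\mathbb E|\bar\mu-P|\le2/\sqrt n$. As $|\Delta\ell|\le2$, best responding to $P$ in place of $\bar\mu$ costs at most $4|\bar\mu-P|$. Hence $\mathrm{Reg}_\ell(Q)\le\omega_\ell(\kappa+8/n)+8/\sqrt n$.

Now let $C_j$ be the convex set of laws that satisfy the condition for test $j$ but violate the conclusion of the lemma. We have shown that these finitely many sets have empty intersection. They lie in an affine space of dimension less than $2n|\Gamma|$. By Helly's theorem, some subfamily of at most $2n|\Gamma|$ sets already has empty intersection. ∎

*Proof of Theorem 4.1.* Run Algorithm 1 with $\mathcal J=\bigcup_{\ell\in\mathcal L}\mathcal J_\ell$. For each $h$, apply Lemmas 4.3 and 4.4 to the empirical law of $(p_t,h(x_t),y_t)$. This proves the online claim.

Steps 2 and 3 define a randomized predictor on all inputs before $x_t$ arrives. Let $\hat p$ be the uniform mixture of these predictors. Choose $\mathcal H_0\subseteq\mathcal H$, of size at most $(3n)^{2|\Gamma|}$, such that the laws of $(h(x),y)$ for $h\in\mathcal H_0$ form a $\frac1n$-net in $\ell_1$ of all such laws. For $T\ge T_0$, the Hoeffding and Azuma inequalities show that the following hold with probability $1-\delta$.

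- For each $h\in\mathcal H_0$, the empirical law of $(h(x_t),y_t)$ is within $1/n$ of its true law in $\ell_1$.
- The empirical law of $(p_t,y_t)$ is within $1/n$ of the law of $(\hat p(x),y)$ in $\ell_1$.

For every loss, $\mathrm{Exc}_\ell(\hat p)$ then exceeds the average regret by at most $3/n$. Since $9/\sqrt n+3/n\le\eta$, halving $\delta$ completes the proof. ∎

*Proof of Theorem 1.* For fixed $\eta$ and $\delta$, Theorem 4.1 uses $O(T\ln T)$ calls, even for the class of all losses. By Lemma 2.1, $\omega_\ell(\kappa+\eta)\le\omega_\ell(\kappa)+2\eta/\kappa$. Letting $\eta,\delta\to0$ slowly gives the upper bound.

For the lower bound, fix $\ell$, a number $\kappa'<\kappa$, and a witness feasible for $\kappa'$. Choose $s$ with $R_s<\kappa$, and take $M=\lfloor(e^{\kappa T}-1)/|\mathcal G|\rfloor$. The error term in Theorem 3.1 tends to zero. The limit inferior is thus at least $\omega_\ell(\kappa')\ge(\kappa'/\kappa)\,\omega_\ell(\kappa)$. Let $\kappa'\uparrow\kappa$. ∎

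## 5 Rates for Notable Loss Classes

### 5.1 Optimality of Approximate Bases

*Proof of Theorem 2.* The upper bound is Lemma 2.2 with $F_p$ independent of $p$. For the lower bound, linear programming duality gives
$$K(f,\tau)=\max\big\{\langle\nu,f\rangle:\ \nu\in\mathbb R^\Gamma,\ \|\nu\|_1\le1,\ \langle\nu,1\rangle=0,\ |\langle\nu,g\rangle|\le\tau\ \ \forall g\in\mathcal G\big\}.\tag{4}$$
Take a maximizer $\nu$, and form the probability vector
$$\pi=\tfrac12|\nu|+\big(1-\tfrac12\|\nu\|_1\big)\cdot\tfrac12(\mathbf 1_{a_0}+\mathbf 1_{a_1}).$$
Let $Z$ be constant and $Y$ a fair bit. Given $Y=y$, let $A$ have law $\pi+(\frac12-y)\nu$.

Every fixed action has expected loss $0$ under $\ell_f$, while $\mathbb E\,\ell_f(A,Y)=-\langle\nu,f\rangle/4$. So the advantage is $K(f,\tau)/4$. Each anchor has $\pi$-mass at least $\frac14$, so $\mathrm{Var}(B_g)\ge\frac3{16}$ and $\chi_g^2\le4\tau^2/3$. Take $\tau=\sqrt{3\kappa}/2$, and use $K(f,c\tau)\ge cK(f,\tau)$ for $0\le c\le1$. ∎

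Taking instead $\tau=\sqrt{3d/(16T)}$ and applying Corollary 3.4 gives a finite-sample form. For anchored $\mathcal G$ and $q\le e^{d/4}$,
$$\mathrm{Err}(\{\ell_f\};d,T,q)\ge\tfrac1{10}K\big(f,\sqrt{d/T}\big)-\xi .\tag{5}$$

For finite $\Gamma\subset[0,1]$, the threshold links are $\mathbf 1[a\ge\theta]$ for $\theta\in\Gamma\setminus\{\min\Gamma\}$. Let $V(f)$ denote total variation.

**Corollary 5.1** (Bounded variation is the boundary). *Let $f:[0,1]\to[-2,2]$. With threshold links, the supremum of $\omega_{\ell_f}(\kappa)/\sqrt\kappa$ over finite $\Gamma\subset[0,1]$ and $\kappa>0$ lies between $V(f)/5$ and $V(f)$. In particular, it is finite exactly when $f$ has bounded variation.*

*Proof.* Expanding $f$ in its increments gives $K(f,\tau)\le\tau V(f|_\Gamma)$. Any approximation with error $\varepsilon$ and coefficient norm $\lambda$ satisfies $V(f|_\Gamma)\le\lambda+2|\Gamma|\varepsilon$. So $K(f,\tau)=\tau V(f|_\Gamma)$ for $\tau\le1/(2|\Gamma|)$. Apply Theorem 2. ∎

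### 5.2 Thresholds, ReLUs and the Identity

Let $\kappa\le\frac1{16}$, let $m\ge1/\kappa$ be a power of two, and let $\Gamma=\{0,\frac1m,\dots,1\}$. The ReLU links are $(a-\theta)_+/(1-\theta)$ for $\theta\in\Gamma\setminus\{1\}$. The oracle for $\mathcal H$ has the single link $g(a)=a$.

A loss is $\alpha$-Hölder if $|\ell(a,y)-\ell(a',y)|\le|a-a'|^\alpha$, and Lipschitz if this holds with $\alpha=1$. As in [OKK25], it has bounded variation if $V(\Delta\ell)\le2$.

**Proposition 5.2.** *Table 1 is correct for these parameters.*

*Proof.* Let $k$ be the least power of two that is at least $\kappa^{-1/2}$ for thresholds, or at least $\kappa^{-1/4}$ for ReLUs. For the identity link, let $k=2$. In each case $k$ is even and $2k$ divides $m$.

*Hölder upper bounds.* Approximate $\Delta\ell$ using its values at multiples of $1/k$. The step approximation has error at most $2k^{-\alpha}$ and threshold coefficient norm at most $2k^{1-\alpha}$. Linear interpolation has the same error bound and ReLU coefficient norm at most $4k^{2-\alpha}$. Both give $K(\Delta\ell,\sqrt\kappa)=O(k^{-\alpha})$. For the identity link, use $\omega_\ell\le2$.

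*Hölder lower bounds.* Let $f(a)=\mathrm{dist}(a,\frac1k\mathbb Z)^\alpha$, so that $\ell_f$ is $\alpha$-Hölder. Let $\nu$ put mass $(-1)^{i+1}/k$ at $\frac i{2k}$ for $0<i<k$, and mass $-\frac1{2k}$ at each of $0$ and $\frac12$. Then
$$\|\nu\|_1=1,\qquad\langle\nu,1\rangle=0,\qquad\langle\nu,f\rangle=\tfrac12(2k)^{-\alpha}.$$
The tail $\nu([u,1])$ alternates between $\pm\frac1{2k}$ on $k$ intervals of length $\frac1{2k}$, and vanishes for $u>\frac12$. Moreover, $\langle\nu,(\cdot-\theta)_+\rangle=\int_\theta^1\nu([u,1])\,du$. So $|\langle\nu,g\rangle|$ is at most $\frac1{2k}$ for thresholds, at most $\frac1{2k^2}$ for ReLUs, and zero for the identity. By (4), $K(f,\sqrt\kappa)\ge\frac12(2k)^{-\alpha}$. Theorem 2 now gives the last two rows.

*Bounded variation.* For thresholds, $K(\Delta\ell,\sqrt\kappa)\le2\sqrt\kappa$, and the class contains the Lipschitz losses. For the other two oracles, let $f=\mathbf 1[a=\frac1m]$ and put $\nu=(-\frac14,\frac12,-\frac14)$ on $(0,\frac1m,\frac2m)$. Then $|\langle\nu,g\rangle|\le\frac1{2m}\le\sqrt\kappa$ and $\langle\nu,f\rangle=\frac12$. ∎

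Here $|\mathcal G|\le m$ and $\beta\ge\frac1{2m}$. By (5), the lower bounds in Table 1 already hold once $d$ exceeds a constant multiple of $\ln m$.

**Proposition 5.3.** *For squared loss with threshold links and these parameters, $\omega_\ell(\kappa)=\Theta(\kappa^{2/3})$.*

*Proof.* Take a feasible witness. Put $r^2=\mathbb E(A-P)^2$ and $D_\theta=\mathbf 1[A\ge\theta]-\mathbf 1[P\ge\theta]$. Then $\int_0^1D_\theta\,d\theta=A-P$ and $\int_0^1D_\theta^2\,d\theta=|A-P|$. For $\theta\in(0,1]$, the variable $D_\theta$ is a function of $(Z,B_g)$ for one threshold link $g$. By (1) and Cauchy–Schwarz,
$$\mathbb E(A-P)(Y-P)\le\int_0^1\sqrt{\tfrac\kappa2\,\mathbb ED_\theta^2}\;d\theta\le\sqrt{\kappa r/2}.$$
Rounding $P$ to $\Gamma$ costs at most $m^{-2}$. Hence
$$\mathrm{adv}_\ell\le m^{-2}+\sqrt{2\kappa r}-r^2\le\kappa^2+(2\kappa)^{2/3}.$$

Conversely, let $\gamma$ be the largest power of $\frac12$ with $22\gamma^3\le\kappa$. Then $\frac1m\le\gamma\le\frac18$. Take $Z$ uniform on $\{\frac14+(2i-1)\gamma:1\le i\le\frac1{4\gamma}\}$. Let $A=Z\pm\gamma$ with a fair sign, and $Y\sim\mathrm{Ber}(A)$. The advantage is $\gamma^2$. A given threshold separates the two values of $A$ for at most one value of $Z$, which has probability $4\gamma$. Its information is therefore at most $4\gamma\cdot\frac{16}3\gamma^2\le\kappa$. ∎

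### 5.3 Attaining the Basis Bounds with ERM Alone

**Proposition 5.4.** *Consider a class of losses that each satisfy the condition of Lemma 2.2, with parameters $\varepsilon$ and $\lambda=\sum_g\lambda_g$ that may depend on the loss. Suppose that only $J$ distinct pairs $(g,c_g/\lambda_g)$ with $\lambda_g>0$ occur. Given unlabeled examples and $T\ge\mathrm{poly}(|\Gamma|,\ln J,1/\eta,\ln(1/\delta))$ labeled ones, a learner making $J\cdot\mathrm{poly}(T)$ ERM calls achieves*
$$\mathrm{Exc}_\ell\le2\varepsilon+2\lambda\big(\sqrt{d/T}+\eta\big)+\eta$$
*for all these losses, with probability $1-\delta$.*

We have $J\le|\mathcal G|$ for a single loss. We have $J\le2|\mathcal G|$ whenever the coefficients do not depend on $p$, as in Table 1.

*Proof.* Use the grid $\Pi$ of Section 4. Take the $J$ pairs $(g,-c_g/\lambda_g)$. Add the pairs $(1,c)$ for all $c:\Pi\to\{\pm1\}$, which need no oracle. For a pair $(g,c)$, put $w_t=c(p_t)(y_t-p_t)$ and
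$$\Psi_t(x,w)=\mathbb E\max_h\Big[\sum_{i<t}w_i\,g(h(x_i))+w\,g(h(x))+\sum_{t<i\le T}\zeta_i\,g(h(x_i'))\Big],$$
where the $\zeta_i$ are fair signs and the $x_i'$ are fresh unlabeled inputs. Let $v_t=\frac12(\Psi_t(x_t,1)-\Psi_t(x_t,-1))\in[0,1]$. Convexity in $w$ gives
$$\Psi_t(x_t,w_t)-w_tv_t\le\tfrac12\big(\Psi_t(x_t,1)+\Psi_t(x_t,-1)\big).$$
The right side is within $2$ of its mean over $x_t$. For $t>1$, that mean is $\Psi_{t-1}(x_{t-1},w_{t-1})$. For $t=1$, it is at most $\sqrt{2dT}$ by Massart's lemma, and it is zero if $g=1$. By Azuma's inequality, with high probability,
$$\max_h\sum_tw_t\,g(h(x_t))\le\sum_tw_tv_t+\sqrt{2dT}\,\mathbf 1[g\ne1]+\eta T .$$

Estimate each $v_t$ within $\eta$ by an average $\hat v_t$ of ERM evaluations. Run exponential weights over the pairs, with gains $w_t\hat v_t$. Choose $p_t$ by Lemma 4.2, with $f(p)$ the weighted average of $c(p)\hat v_t$ over pairs. The regret bound of exponential weights and Azuma's inequality give $\sum_tw_tv_t=O(\eta T)$ for all pairs.

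Now sum (2) over rounds. The terms involving links are controlled by the first $J$ pairs. The remaining coefficient is $\Delta\ell(k_\ell(p))-c_0(p)$. It has magnitude at most $\varepsilon+\lambda$, because $e_p(k_\ell(p))=0$, so the pairs $(1,c)$ control it. Convert to a batch predictor as in Theorem 4.1, and rescale $\eta$ and $\delta$. ∎

## 6 Separating Omniprediction from Loss Minimization

In this section we prove Theorem 3. Each loss in our class is indexed by a sign pattern across forecast levels. A learner that knows the pattern can pool evidence from all levels in one call. An omnipredictor has too many patterns to try.

**The construction.** Let $n=\lfloor(512\varepsilon)^{-1/2}\rfloor$ and $\gamma=1/(64n^2)$, so that $\varepsilon\le\gamma/8$ and $\gamma=\Theta(\varepsilon)$. Define levels $\bar p_i=\frac14+\frac i{2n}$ for $i\in[n]$. The actions are the pairs $(i,\sigma)\in[n]\times\{\pm1\}$ and two further actions $\bot_0,\bot_1$. The links are
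$$g_*(i,\sigma)=\bar p_i,\qquad g_r(i,\sigma)=\tfrac12+2\gamma\sigma\,\mathbf 1[i\equiv r\bmod2]\quad(r=0,1),$$
and each link maps $\bot_b$ to $b$. For each $\varphi\in\{\pm1\}^n$, the class $\mathcal L$ contains the loss
$$\ell_\varphi((i,\sigma),y)=\tfrac14(\bar p_i-y)^2-\gamma\varphi_i\sigma(y-\bar p_i),\qquad\ell_\varphi(\bot_b,y)=1 .$$

**Lemma 6.1.** *Every $\varphi$ satisfies $\omega_{\ell_\varphi}(\kappa)\le\frac32\sqrt\kappa$.*

*Proof.* Given $p$, let $i_r$ be an index of parity $r$ whose level is nearest to $p$. Set
$$F_p=\tfrac14(1-2g_*)-\tfrac12\sum_{r=0,1}\varphi_{i_r}\big(g_r-\tfrac12\big).$$
We verify the condition of Lemma 2.2 with zero additive error.

At $\bot_b$, we have $\Delta\ell_\varphi=0$, $|F_p|\le\frac34$ and $e_p\ge\frac34$.

At $(i,\sigma)$ with $i\equiv r$, we have $\Delta\ell_\varphi-F_p=\gamma\sigma(\varphi_{i_r}-\varphi_i)$. This vanishes if $i=i_r$, and it always has magnitude at most $2\gamma$. If $i\ne i_r$, then $p$ is at distance at least $\frac1{2n}$ from $\bar p_i$, on the side of $\bar p_{i_r}$. The neighbor $i'$ of $i$ on that side satisfies
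$$(\bar p_i-p)^2-(\bar p_{i'}-p)^2\ge\frac1{4n^2}=16\gamma .$$
Hence $e_p(i,\sigma)\ge4\gamma-2\gamma=2\gamma$. ∎

We also need a lower tail bound for sums of fair signs. Write
$$\|w\|_{(\tau)}=\min\{\|w'\|_1+\tau\|w''\|_2:\ w=w'+w''\}.$$

**Lemma 6.2** ([MS90]). *There is an absolute constant $C_0\ge1$ such that, for all finitely supported $w$, all $\tau>0$, and independent fair signs $\zeta_x$,*
$$\Pr\Big(\sum_xw(x)\zeta_x\ge\|w\|_{(\tau)}/C_0\Big)\ge e^{-C_0\tau^2}/C_0 .$$

*Proof of Theorem 3.* Parts 1 and 2 follow from Lemma 6.1 and Theorem 4.1, with $\eta$ and $\delta$ small multiples of $\varepsilon^2$. The condition $d\ge\varepsilon^{-C}$ ensures $T\ge T_0$.

For part 3, extra samples can be ignored, so it suffices to rule out
$$T=\Big\lfloor\frac{c_1\,d\,n}{\gamma^2\ln(q/\gamma)}\Big\rfloor$$
for a small constant $c_1$. Since $\ln(q/\gamma)\le d$, we have $T=\Omega(n^5)$.

*The witness.* Draw $\varphi$ uniformly. Let $Z$ be uniform on $[n]$, let $Y\sim\mathrm{Ber}(\bar p_Z)$, and let $A=(Z,\sigma)$, where
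$$\mathbb E[\sigma\mid Z,Y]=\varphi_Z(Y-\bar p_Z).$$
Given $Z=i$, every fixed action has expected loss at least $\frac14\bar p_i(1-\bar p_i)$ under $\ell_\varphi$. The expected loss of $A$ is $(\frac14-\gamma)\bar p_i(1-\bar p_i)$. So the advantage is at least $3\gamma/16$.

Build the instance of Section 3 from this witness, with $M=\lfloor(e^d-1)/3\rfloor$. Because $\mathbb E[\sigma\mid Z]=0$, the $g_0$-decoys and $g_1$-decoys have fair, independent values in $\{\bot_0,\bot_1\}$. Neither the law of the decoys nor that of $(Z,Y)$ depends on $\varphi$. Thus the decoy run is independent of $\varphi$. We show that $h^*$ wins a call with probability $o(\gamma)$.

*Calls with link $g_*$.* Here $R_{g_*,1}=0$ and $\beta\ge\frac3{16}$. Lemma 3.3 bounds the probability of a win by $O(\sqrt{q/M})=o(\gamma)$.

*Calls with link $g_r$.* By a Chernoff bound, each value of $z$ occurs in at most $2T/n$ training examples, except with probability $o(\gamma)$. Condition on a decoy run with this property. Then $\varphi$ is still uniform. Given $\varphi$, the signs $\sigma(x)$ of $h^*$ are independent. Their means are $\varphi_{z_t}(y_t-\bar p_{z_t})$ at training inputs and zero elsewhere.

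Fix a call $(g_r,w)$, and subtract $\frac12\sum_xw(x)$ from all scores. The score of $h^*$ becomes $2\gamma\sum_{x:\,z\equiv r}w(x)\sigma(x)$. Put $\tau=\sqrt{d/(4C_0)}$, and let $w=w'+w''$ attain $\|w\|_{(\tau)}$. Then
$$\sum_{x:\,z\equiv r}w(x)\sigma(x)\le\|w'\|_1+\sum_{x:\,z\equiv r}w''(x)\big(\sigma(x)-\mathbb E[\sigma(x)\mid\varphi]\big)+\sum_{z\equiv r}\varphi_zm_z,$$
where $m_z=\sum_{t:\,z_t=z}w''(x_t)(y_t-\bar p_z)$. By Cauchy–Schwarz, $\sum_zm_z^2\le(2T/n)\|w''\|_2^2$.

Apply Hoeffding's inequality to both random sums, with $v=\sqrt{2\ln(q/\gamma^2)}$. Except with probability $2\gamma^2/q$, the score of $h^*$ is at most
$$2\gamma\Big(\|w'\|_1+v\big(1+\sqrt{2T/n}\big)\|w''\|_2\Big)\le\frac{\|w\|_{(\tau)}}{2C_0}.\tag{6}$$
The last inequality holds for small $\gamma$ and $c_1$, because $\gamma v\sqrt{T/n}\le2\sqrt{c_1d}$.

A fresh $g_0$-decoy has score $\frac12\sum_xw(x)\zeta_x$ under either link $g_r$. By Lemma 6.2, it reaches the right side of (6) with probability at least $e^{-d/4}/C_0$, independently of $h^*$. Give it the Gumbel variables of $h^*$. Whenever it reaches that score and $h^*$ wins the call while obeying (6), the fresh decoy wins the call too.

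Averaging over decoy runs and using Lemma 3.2, the probability that $h^*$ wins this call while obeying (6) is at most $C_0e^{d/4}q/M$. Summing over calls, $h^*$ wins with probability at most
$$o(\gamma)+2\gamma^2+C_0e^{d/4}q^2/M=o(\gamma).$$

*Conclusion.* As in the proof of Theorem 3.1, the expected excess under $\ell_\varphi$, averaged over $\varphi$ and the instance, is at least $3\gamma/16-o(\gamma)>\varepsilon$. Since $n/\gamma^2=\Theta(\varepsilon^{-5/2})$, part 3 follows. ∎
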